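# Proximal Randomization Inference for Trials With External Controls: The Parity of a Matched Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal inference can recover placebo incidence in an active-controlled trial from external controls. Its usual justification is asymptotic, and with binary negative controls it either treats the unmeasured confounder as binary or models the outcome. We show that the same design supports randomization inference in Fisher's sense. If the confounder has $k$ levels, the parity of the permutation that allocates study and region labels within a matched set of $k+1$ participants is a fair coin. Every exact randomization test is built from such parities, and in triples a weighted parity test is most powerful.

For a continuous confounder in Rosenbaum's model, we find the sharp effect of hidden bias on a triple. A confounder that changes the odds in a pair by $\Gamma$ changes the odds of even parity by at most $(\Gamma+2\Gamma^{1/4})/(1+2\Gamma^{3/4})$, which is $20/17$ at $\Gamma=16$. With $J$ external regions, one binary negative control outcome separates effects of order $(\log\Gamma)^J$ from hidden bias, and no test improves this order. If that outcome is monotone in the confounder, the identified set for placebo incidence shrinks geometrically in $J$ for every finite $\Gamma$.

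*Keywords:* censoring, exact tests, negative controls, sensitivity analysis

## 1 Externally Controlled HIV Prevention Trials

### 1.1 HPTN 083 and its external controls

HPTN 083 compared injectable cabotegravir with oral prophylaxis and had no placebo arm. One-year HIV incidence on cabotegravir was 0.41%. To learn what it would have been on placebo, Song et al. (2026) borrowed the placebo arm of the Antibody Mediated Prevention (AMP) study, where incidence was 2.98%.

The studies recruited in different places, so the local transmission environment confounds this comparison. Song et al. took region as a negative control exposure (NCE) and baseline sexually transmitted infection (STI) as a negative control outcome (NCO). Their estimates of placebo incidence lie between 4.3% and 5.5%.

### 1.2 Gaps in existing methods

That analysis raises two questions. The first is whether evidence of efficacy can be made valid in finite samples. There are few events, the association between region and STI is weak, and inference rests on Wald statistics from fitted bridge and censoring models.

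The second is what a binary NCO can accomplish when the confounder is continuous. The semiparametric method of Song et al. assumes that a dichotomized confounder suffices, and their sensitivity bound is of first order in the departure from that assumption. Their regression method allows a continuous confounder, at the price of a Cox model, a log-linear NCO model, a location-shift model and a rare-event approximation.

### 1.3 Review of related methods

Proximal identification and large-sample inference are due to Miao et al. (2018), Shi et al. (2020) and Cui et al. (2024), among others. For categorical variables, the standard conditions ask both proxies to have at least as many levels as the confounder. Ghassami et al. (2023) give bounds without completeness. Smucler et al. (2025) show that proximal Wald intervals are not uniformly valid, and construct conservative asymptotic confidence sets for binary variables. McCormack (2025) characterizes the multinomial hypotheses that admit unbiased tests. None of these works conditions on the responses and the hidden confounder, as randomization inference does.

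Our sensitivity model is Rosenbaum's (1989, 2002), and design sensitivity is from Rosenbaum (2004). Rosenbaum (2006) obtains exact inference when a confounder promotes two treatments equally. Rosenbaum (2023) uses tests for bias to restrict a sensitivity analysis. Gastwirth et al. (1998) bound the associations of a confounder with treatment and outcome simultaneously in pairs. Lehmann and Stein (1949) established the optimality of permutation tests without confounding.

The closest precedent for our statistic is Thomas (1969), who tested whether one of three distributions is a mixture of the other two. To our knowledge, the idea of comparing even and odd orderings of a triple originates there, and we do not claim it as new.

### 1.4 Method development and main results

We answer both questions through the parity of a matched set.

- Parity gives exact tests under a discrete confounder, with unknown censoring distributions and arbitrarily weak proxies (Theorem 1). It generates all exact tests and is optimal in triples (Theorem 2).
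- A continuous confounder biases the parity of a triple only at third order. We determine the worst case for every $\Gamma$ (Theorem 3).
- With $J$ regions, the smallest effect distinguishable from hidden bias has order $(\log\Gamma)^J$, even though the NCO is binary (Theorem 4). For a monotone NCO, the remaining ambiguity decays geometrically in $J$ at every $\Gamma$ (Theorem 5).

Section 2 presents the methods, Section 3 illustrates them, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Notation and setup

Let $R=0$ denote the primary trial and $R=1$ the external study. Let $A$ be the treatment arm, with $A=0$ for placebo. Write $X$ for the covariates, $Z$ for a categorical NCE, $W$ for a baseline NCO and $U$ for the unmeasured confounder. The infection time is $T^*=T^*(A)$ and the censoring time is $C<\infty$. We observe $\min(T^*,C)$ and $I(T^*\le C)$. Participants are independent and identically distributed. We call $L=(R,Z,A)$ a participant's *label*.

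**Assumption 1 (Negative controls).** $L\perp\!\!\!\perp (T^*(0),W)\mid U,X$.

**Assumption 2 (Censoring).** $C\perp\!\!\!\perp (T^*,W,U)\mid L,X$.

The first is the negative control assumption of Song et al. together with randomization in the primary trial. The second imposes censoring at random in both studies. The censoring distribution may vary freely with label and covariates.

Fix an active arm $a$ and a number $\theta>0$. The hypothesis $H_\theta$ states that $(\theta T^*(a),W)$ and $(T^*(0),W)$ have the same law given $(L,U,X)$. Thus $H_1$ holds when treatment has no effect. With time-constant hazards, $\theta$ is the conditional hazard ratio. To test $H_\theta$, multiply all times in arm $a$ by $\theta$. Write $T^\theta$ and $C^\theta$ for the adjusted times, and call $O=(W,T^\theta)$ the *response*.

A *matched set* consists of $k+1$ participants with a common value $x$ of $X$ and distinct labels $\ell_0,\dots,\ell_k$. The first $k$ labels are external regions, and $\ell_k$ belongs to arm $a$. We form $S$ disjoint sets using only labels, covariates and independent random numbers, and we condition on these throughout.

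List the members of a set in random order $i=0,\dots,k$. Let $\sigma$ be the permutation for which member $i$ carries label $\ell_{\sigma(i)}$. Put
$$
e_j(u)=P(L=\ell_j\mid U=u,X=x),\qquad \mathbf E=\big(e_j(U_i)\big)_{j,i}.
$$
For a nonnegative square matrix $\mathbf M$ with positive permanent, define
$$
\beta(\mathbf M)=\frac{\det \mathbf M}{\operatorname{per}\mathbf M}.
$$
Multiplying rows or columns by positive constants leaves $\beta$ unchanged.

### 2.2 A proximal randomization approach

#### 2.2.1 Method 1: The parity test

Let $W$ take values in $\{0,\dots,k-1\}$. Call a set *resolved* if its smallest adjusted follow-up time is attained by an observed infection. In a resolved set, let $Y$ indicate infection at that time.

Form the square matrix whose row $j$ is
$$
\big(I(W=0),\dots,I(W=k-1),\,Y\big)
$$
for the member labelled $\ell_j$. The *score* $D$ is its determinant. An unresolved set has $D=0$.

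The score is $\pm1$ if every level of $W$ occurs and the two members sharing a level differ in $Y$. Otherwise it is zero. For $k=1$ it is the usual sign score of a matched pair. For binary $W$, indexing members by label,
$$
D=Y_0(W_2-W_1)+Y_1(W_0-W_2)+Y_2(W_1-W_0).
$$

Let $N$ be the number of sets with $D_s\ne0$, and $N_+$ the number with $D_s=1$. Let $\mathcal F$ record the listed values $(U_i,O_i)$ in every set and which sets are resolved.

**Theorem 1 (Parity is randomized).** *Suppose Assumptions 1–2 and $H_\theta$ hold. Given $\mathcal F$, the permutations of different sets are independent, with*
$$
P(\sigma\mid\mathcal F)=\frac{\prod_i e_{\sigma(i)}(U_i)}{\operatorname{per}\mathbf E},
\qquad
E(\operatorname{sgn}\sigma\mid\mathcal F)=\beta(\mathbf E). \tag{1}
$$
*Moreover $D=d\operatorname{sgn}\sigma$, where $d\in\{0,\pm1\}$ is determined by $\mathcal F$. If $U$ takes at most $k$ values at each $x$, then*
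$$
N_+\mid\mathcal F\ \sim\ \operatorname{Binomial}(N,1/2).
$$

Among $k+1$ members, two must share a value of $U$. Exchanging their labels preserves the probability of the assignment and reverses its parity. We never need to know which two they are.

The *parity test with tolerance $\varepsilon$* rejects when $\max(N_+,N-N_+)$ has upper tail probability at most $\alpha/2$ under $\operatorname{Binomial}\{N,(1+\varepsilon)/2\}$. Tolerances above one are read as one. By stochastic ordering, the test has level $\alpha$ whenever $|\beta(\mathbf E)|\le\varepsilon$ in every set.

Under the binary-confounder assumption of Song et al., we may take $k=2$ and $\varepsilon=0$. Inverting the test gives a finite-sample confidence set for $\theta$. No completeness condition, bridge function or censoring model is used. Proxy strength matters only for power.

**Proposition 1 (Power).** *Suppose Assumptions 1–2 hold with $U$ and $W$ binary. Given $(L,U,W,X)$, let $T^*(0)$ and $T^*(a)$ be exponential with rates $\lambda(U,X)>0$ and $\theta_0\lambda(U,X)$. When $H_\theta$ is tested,*
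$$
E(D_s)=(\theta_0/\theta-1)\,\kappa_s,
$$
*where $\kappa_s$, given in (S2), has the sign of $P(W=1\mid\ell_1,x_s)-P(W=1\mid\ell_0,x_s)$. If $|S^{-1}\sum_s\kappa_s|$ stays bounded away from zero and $\sqrt S\,|\theta_0/\theta-1|\to\infty$, the test with $\varepsilon=0$ has power tending to one.*

Every triple may have its own hazards, proxy distributions and censoring distributions. The test therefore attains the root-$S$ rate even when each stratum contains only three participants.

We next ask which other randomization tests exist. Hold the responses of $n$ participants fixed. Let their labels be independent draws from laws $e(\cdot\mid u_i,x_i)$ on a finite set, where $e$ and $u_i\in\{1,\dots,k\}$ are unknown. Call a test $\phi(L_1,\dots,L_n)\in[0,1]$ *exact* if $E\phi=\alpha$ for every such $e$ and $u$.

**Theorem 2 (Characterization and optimality).**

*(a) A test is exact if and only if $\phi-\alpha$ is a sum of functions, each antisymmetric in the labels of some $k+1$ participants with a common value of $X$. In particular, if every stratum has at most $k$ participants, or there are at most $k$ labels, the only exact test is $\phi\equiv\alpha$.*

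*(b) Consider $S$ triples. Under the null, their permutations are independent with laws (1), for arbitrary binary $U_i$ and arbitrary positive $e_j$ in each triple. Under the alternative, they are independent with any specified laws $Q_s$ such that $\pi_s=Q_s(\sigma\text{ even})\in(0,1)$. Then the test that rejects for large values of*
$$
\sum_s \operatorname{sgn}(\sigma_s)\log\frac{\pi_s}{1-\pi_s},
$$
*calibrated by fair coins and randomized at the critical value, is most powerful among all level-$\alpha$ tests.*

Part (a) identifies the role of the NCE. A comparison of two studies supplies two labels, and a binary confounder leaves no nontrivial exact test. Splitting the external study by region supplies the third.

#### 2.2.2 Sensitivity to a continuous confounder

For continuous $U$, members no longer share a value of the confounder. Some restriction is then necessary, because the choice $U=L$ explains any data. We use Rosenbaum's model for several groups.

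**Assumption 3 (Hidden bias at most $\Gamma$).** *$U\in[0,1]$, and*
$$
P(L=\ell\mid U=u,X=x)=\frac{\exp\{\alpha_\ell(x)+\gamma_\ell(x)u\}}{c(u,x)},
\qquad |\gamma_\ell(x)-\gamma_{\ell'}(x)|\le\log\Gamma,
$$
*where $c$ is the normalizing constant.*

The intercepts, the slopes and the distribution of $U$ are unknown, and the outcomes may depend on $U$ in any way. One example is a normal confounder with label-specific mean and common variance, truncated to $[0,1]$. In a matched pair, the odds of the two assignments can be as large as $\Gamma$.

Write $\Delta(v)=\prod_{i<j}(v_j-v_i)$. With $q=\Gamma^{1/4}$, define
$$
\Gamma^*=\frac{q^4+2q}{2q^3+1},\qquad
\varepsilon(\Gamma)=\frac{\Gamma^*-1}{\Gamma^*+1}=\frac{(q-1)^3(q+1)}{q^4+2q^3+2q+1}. \tag{2}
$$

**Theorem 3 (Sharp sensitivity bounds).** *Let $\sigma$ have law (1).*

*(a) In a triple satisfying Assumption 3, the odds of even parity lie in $[1/\Gamma^*,\Gamma^*]$. Equivalently, $|\beta(\mathbf E)|\le\varepsilon(\Gamma)$. The bound is attained for every $\Gamma$.*

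*(b) For all $\gamma,u\in\mathbb R^{k+1}$,*
$$
\big|\beta\{(e^{\gamma_ju_i})_{j,i}\}\big|\le\frac{|\Delta(\gamma)\Delta(u)|}{1!\,2!\cdots(k+1)!}.
$$
*Under Assumption 3, the bias of parity in a set of size $k+1$ is therefore $O\{(\log\Gamma)^{k(k+1)/2}\}$.*

*(c) In a triple, suppose the mean of a function of $\sigma$ differs from its mean under uniform assignment by $o(\log\Gamma)$ as $\Gamma\downarrow1$, uniformly under Assumption 3. Then the function depends only on parity.*

*(d) In a triple, let $U$ have any dimension, and assume only that all odds ratios $e_j(u)e_l(u')/\{e_l(u)e_j(u')\}$ are at most $\Gamma$. Then the sharp upper bound on the odds of either parity is $(\Gamma+1+\Gamma^{-1})/3$.*

As $\Gamma\downarrow1$, we have $\varepsilon(\Gamma)\sim(\log\Gamma)^3/192$. The bias stays small well beyond this limit. At $\Gamma=5$, one assignment of a pair can have probability 0.833, whereas even parity in a triple has probability at most 0.510. The parity test with tolerance $\varepsilon(\Gamma)$ is valid at every sample size.

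Parity is also doubly robust. Let $\mathcal G$ be obtained from $\mathcal F$ by retaining only the unordered responses $o_0,\dots,o_k$ of each set. Let $\mathbf F$ be the matrix whose $(l,i)$ entry is the conditional density of $o_l$ given $U_i$ and $x$.

**Proposition 2 (The two biases multiply).** *Under Assumptions 1–2 and $H_\theta$, the scores are independent given $\mathcal G$, their absolute values are fixed, and*
$$
|E(D\mid\mathcal G)|=|D|\,|\beta(\mathbf E)\beta(\mathbf F)|.
$$

Hence tolerance zero is valid for an arbitrary confounder if the response laws given $(U,x)$ span at most $k$ dimensions. In triples, suppose instead that the label and the response both follow models of the form in Assumption 3, with bounds $\Gamma$ and $\Gamma'$. Then tolerance $\varepsilon(\Gamma)\varepsilon(\Gamma')$ suffices.

Theorem 3 also controls the error made by dichotomizing $U$. Within a stratum, put
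$$
p_j=P(W=1\mid\ell_j,x),\qquad r_j=P(T^*(0)\le t\mid\ell_j,x).
$$
If $p_0\neq p_1$, the saturated outcome bridge replaces the unknown $r_2$ by
$$
r_h=r_0+(p_2-p_0)\frac{r_1-r_0}{p_1-p_0}.
$$

**Corollary 1 (Bias of the bridge formula).** *Under Assumptions 1 and 3, with binary $W$,*
$$
|p_1-p_0|\,|r_2-r_h|\le\varepsilon(\Gamma)\sum_{j=0}^2\omega_jr_j,
$$
*where $\omega_j=p_l(1-p_m)+p_m(1-p_l)$ for $\{j,l,m\}=\{0,1,2\}$.*

This inequality gives explicit limits for $r_2$. Its right side scales with the event rate, so it remains informative for rare outcomes.

#### 2.2.3 Method 2: The pooled parity test

Theorem 3(b) favors larger sets, but Method 1 would then need an NCO with more levels. We can create those levels from a binary NCO. Under Assumption 3, a group of participants with a common label behaves like one participant whose confounder is the sum of theirs.

Suppose there are $J\ge2$ external regions and follow-up through time $t$ is complete. A *pooled set* contains one group of $J-1$ participants for each label $\ell_0,\dots,\ell_J$, all with the same $X$. A group's NCO is its number of STI cases, which has $J$ levels. Its outcome $Y$ is $I(T^*\le t)$ for one member chosen in advance. Compute $D$ as in Method 1, treating groups as members.

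For the power statements, take all sets from one stratum with the same labels. Define the absolute efficacy
$$
\tau=P(T^*(0)\le t\mid\ell_J,x)-P(T^*(a)\le t\mid\ell_J,x).
$$

**Theorem 4 (The smallest detectable effect).** *Suppose Assumptions 1 and 3 hold, $W$ is binary and $\Gamma>1$.*

*(a) The pooled parity test of $H_1$ has level $\alpha$ at every sample size when its tolerance is*
$$
\varepsilon_J=B_J(\log\Gamma)^{J(J+1)/2},\qquad B_J=\frac{(J-1)^{J(J+1)/2}}{1!\,2!\cdots(J+1)!}.
$$

*(b) Suppose the external prevalences $p_0,\dots,p_{J-1}$ are pairwise at least $\delta\log\Gamma$ apart, for some $\delta>0$. The power tends to one as $S\to\infty$ whenever*
$$
|\tau|>2B_J\,\delta^{-J(J-1)/2}(\log\Gamma)^J.
$$

*(c) There is $c_J>0$ with the following property. For every $\Gamma\in(1,e]$, some model satisfies the spacing condition with $\delta=1/(48J)$, has $|\tau|\ge c_J(\log\Gamma)^J$, and has the same observed law as a model satisfying $H_1$ and Assumptions 1 and 3. No level-$\alpha$ test, matched or otherwise, has power above $\alpha$ against it.*

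Each additional region thus removes one more order of hidden bias. The NCO is essential. Without it, the primary label could have the slope of any external region, so every external risk would remain a possible value of $r_J$.

The bound in Theorem 4(b) is informative when $\Gamma$ is near one. Our last result covers every $\Gamma$ and needs no lower bound on proxy strength.

**Assumption 4 (Monotone NCO).** *$W$ is binary and $P(W=1\mid U=u,X=x)$ is monotone in $u$.*

**Theorem 5 (A binary NCO against a continuous confounder).** *Fix a stratum with $J\ge2$ external regions whose prevalences $p_0,\dots,p_{J-1}$ are distinct. Consider two models satisfying Assumptions 1, 3 and 4 that agree on $p_0,\dots,p_J$ and on $r_0,\dots,r_{J-1}$. Their counterfactual placebo risks satisfy*
$$
|r_J-\tilde r_J|\le\left(\frac{\Gamma^8-1}{\Gamma^8+1}\right)^{J}\le(4\log\Gamma)^J. \tag{3}
$$

The external risks are identified under Assumption 2 when follow-up reaches $t$ with positive probability. If every stratum has $J$ such regions, averaging (3) bounds the diameter of the identified set for $P(T^*(0)\le t\mid R=0)$, the estimand of Song et al. With infinitely many distinct prevalences, this estimand is point identified for every finite $\Gamma$.

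These conclusions hold although a binary $W$ cannot be complete for a continuous $U$. They use no model for the event time, and $p_J$ may lie outside the range of the external prevalences. The models in Theorem 4(c) satisfy Assumption 4, so the order $(\log\Gamma)^J$ in (3) cannot be improved.

## 3 Case Study: Implications for HIV Prevention Trials

### 3.1 Bounds on counterfactual HIV incidence under placebo

Song et al. do not report incidence by region, so this section is a population-level illustration with assumed values. It is not a reanalysis of the trials.

Take one stratum. Set the external STI prevalences to 0.136 and 0.104, approximately matching the reported overall prevalence of 0.12 and odds ratio of 0.74. Set the primary prevalence to its reported value, 0.154. Assume external one-year HIV risks of 4% and 2%. The bridge formula then gives $r_h=5.1\%$.

**Table 1.** Sensitivity to a continuous confounder, ignoring sampling error. The third column uses only the bound $\Gamma$ on odds ratios between labels.

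| $\Gamma$ | Parity odds bound $\Gamma^*$ | Placebo incidence without the NCO (%) | Placebo incidence from Corollary 1 (%) |
|---|---|---|---|
| 3 | 1.013 | 1.4 to 5.8 | 4.6 to 5.7 |
| 5 | 1.039 | 0.8 to 9.3 | 3.8 to 6.8 |
| 10 | 1.107 | 0.4 to 16.9 | 2.2 to 11.1 |
| 16 | 1.176 | 0.3 to 24.6 | 1.0 to 18.7 |

### 3.2 Statistical inference on absolute efficacy

Now give the treated arm a risk of 0.41%. Assume complete follow-up, let $Y$ indicate infection by one year, and take $W$ and $Y$ independent within labels. Then $E(D)/E|D|=0.103$, which equals $\varepsilon(\Gamma)$ at $\Gamma\approx21$. This is the design sensitivity of the parity test. The better of the two paired comparisons has design sensitivity about 10.

The sample size required is large. Only 1.5% of these triples have a nonzero score. The 685 external participants with STI results would supply about five such triples, too few for a useful test. With 82 STI cases among them, the log odds ratio for region and STI has standard error at least 0.23, against a reported magnitude of 0.30. Future studies would need more external events and regions that differ more in STI prevalence.

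## 4 Discussion

An unmeasured confounder need not destroy all of the randomization in a matched design. With $k$ levels, it leaves the parity of every set of $k+1$ participants exactly random. When it is continuous and follows Rosenbaum's model, it disturbs that parity only at high order. The attainable order is set by the number of regions, and a binary NCO suffices to attain it. Merging regions into two broad categories therefore gives up protection against hidden bias.

**Table 2.** Comparison of the two methods.

| | Parity test | Pooled parity test |
|---|---|---|
| Assumptions | Assumptions 1–2, with a $k$-level confounder or Assumption 3 | Assumptions 1 and 3, with complete follow-up |
| Advantages | Finite-sample validity under censoring; sharp sensitivity bound in triples | Finite-sample validity; optimal order $(\log\Gamma)^J$ with a binary NCO |
| Limitations | Few informative sets when events are rare | Larger sets; conservative constants |

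Both methods require exact matching on $X$ and independent participants. Random shocks shared by a whole site are not covered.

When strata are large, disjoint triples discard information. With complete follow-up, the average of $D$ over all triples in a stratum is $\hat p_1-\hat p_0$ times the difference between the treated risk and its bridge estimate. Averaging therefore recovers the usual proximal contrast but gives up the binomial null law.

Finally, we have determined the sharp constant only for triples. The exponent 8 in (3) is not claimed to be optimal, and that bound decreases slowly in $J$ when $\Gamma$ is large.

---

# SUPPLEMENTARY MATERIAL

## S1 Technical Proofs

### S1.1 Proof of Theorem 1

Under Assumption 1 and $H_\theta$, the law of $O$ given $(U,X)$ is the same for every label in a set. Let $\nu$ be the law of $(U,W,T^*(0))$ given $X=x$. By Bayes' rule, $(U,O)$ for the member labelled $\ell_j$ has density proportional to $e_j(u)$ with respect to $\nu$.

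Members are independent given the labels, covariates and matching, and their listing order is uniform. The joint density of $\sigma$ and the listed values is therefore proportional to $\prod_i e_{\sigma(i)}(u_i)$. This gives the first formula in (1), conditionally on the listed values and independently across sets.

Let $t_{\min}=\min_iT_i^\theta$. The set is resolved exactly when every adjusted censoring time is at least $t_{\min}$. By Assumption 2, given $\sigma$ and the listed values, this has probability
$$
\prod_j P(C^\theta\ge t_{\min}\mid\ell_j,x).
$$
The product does not involve $\sigma$, so conditioning on resolution leaves the law of $\sigma$ unchanged. Summing against $\operatorname{sgn}\sigma$ gives the second formula in (1).

In a resolved set, $Y_i=I(T_i^\theta=t_{\min})$ is determined by $\mathcal F$. Let $d$ be the determinant with rows in listed order, and put $d=0$ in an unresolved set. Reordering the rows gives $D=d\operatorname{sgn}\sigma$.

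If $U$ has at most $k$ values, two columns of $\mathbf E$ coincide. Then $\beta(\mathbf E)=0$, and the nonzero scores are independent fair signs. ∎

Without censoring, the same proof applies to any response that is independent of $L$ given $(U,X)$, with any determinant score. We use this for Corollary 1 and Theorem 4.

We also record a consequence of Hoeffding's inequality. The test with tolerance $\varepsilon$ rejects whenever
$$
\Big|\sum_sD_s\Big|\ge\varepsilon S+\sqrt{2S\log(2/\alpha)}. \tag{S1}
$$

### S1.2 Proof of Proposition 1

Fix a triple. Let $H(t)$ be the probability that all three members are at risk at adjusted time $t$. Let $p_j(t)$ and $\lambda_j(t)$ be the means of $W$ and $\lambda(U,x)$ given $T^\theta\ge t$, $\ell_j$ and $x$. The adjusted hazards are $h_0=\lambda_0$, $h_1=\lambda_1$ and $h_2=(\theta_0/\theta)\lambda_2$.

Expand $D$ along its last column and integrate over the time of the first infection. Independence of the members and Assumption 2 give
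$$
E(D)=\int_0^\infty H(t)\det\big(1,\ p_j(t),\ h_j(t)\big)_{j=0,1,2}\,dt.
$$
The event time is independent of $W$ given $(L,U,X)$. Hence each row $(1,p_j(t),\lambda_j(t))$ is a mixture of the two vectors $(1,E(W\mid u,x),\lambda(u,x))$, $u=0,1$. These three rows have determinant zero. Subtracting that determinant gives $E(D)=(\theta_0/\theta-1)\kappa$, where
$$
\kappa=\int_0^\infty H(t)\lambda_2(t)\{p_1(t)-p_0(t)\}\,dt. \tag{S2}
$$

Survival multiplies the odds of $U=1$ by the same factor in both external regions. Thus $p_1(t)-p_0(t)$ keeps its baseline sign. Finally, $\operatorname{var}(\sum_sD_s)\le S$, so the power statement follows from (S1) and Chebyshev's inequality. ∎

### S1.3 Proof of Theorem 2

**(a)** First consider one stratum. Let $V$ be the space of real functions on the labels, with standard basis $b_1,b_2,\dots$. Tests and assignment laws are elements of $V^{\otimes n}$.

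Let $\mathcal M$ be the span of the null laws $v_{u_1}\otimes\cdots\otimes v_{u_n}$, where $v_1,\dots,v_k$ are probability vectors. A linear functional that annihilates these tensors does so for all positive $v_1,\dots,v_k$, by homogeneity. It then does so for all real vectors, by polynomial identity. We may therefore let the $v$'s be arbitrary in the definition of $\mathcal M$.

Let $\mathcal A$ be the span of the tensors that are antisymmetric in some $k+1$ positions. Both $\mathcal M$ and $\mathcal A$ are invariant under $GL(V)\times\mathfrak S_n$. They are orthogonal, because among any $k+1$ positions two have the same $u_i$.

We use Schur–Weyl duality in the following form (Goodman and Wallach, 2009, Section 9.1). The space $V^{\otimes n}$ is a direct sum of irreducible $GL(V)\times\mathfrak S_n$-modules, one for each partition of $n$ with at most $\dim V$ rows. The summand with column lengths $c_1\ge c_2\ge\cdots$ contains the nonzero tensor
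$$
(b_1\wedge\cdots\wedge b_{c_1})\otimes(b_1\wedge\cdots\wedge b_{c_2})\otimes\cdots.
$$
The decomposition is defined over the rationals, so it holds over $\mathbb R$.

If $c_1\le k$, this tensor involves only $b_1,\dots,b_k$ and lies in $\mathcal M$. If $c_1>k$, it lies in $\mathcal A$. By irreducibility, every summand lies in $\mathcal M$ or in $\mathcal A$. Hence $\mathcal M^\perp=\mathcal A$, which is the assertion.

With several strata, the null laws span $\bigotimes_x\mathcal M_x$. The orthogonal complement is the sum over $x$ of $\mathcal A_x$ tensored with the full spaces of the other strata. If there are at most $k$ positions or at most $k$ labels, then $\mathcal A_x=\{0\}$.

**(b)** An even permutation $\sigma$ and an odd permutation $\sigma'$ of three objects differ by a transposition. They therefore agree at exactly one member $i$, say $\sigma(i)=\sigma'(i)=j$.

Give that member $U_i=1$ and the others $U=0$. Let $e_j(0)\to0$, keeping the other label probabilities bounded away from zero. The null law (1) then converges to the uniform law on $\{\sigma,\sigma'\}$.

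Now define
$$
P_s=\tfrac12Q_s(\cdot\mid\text{even})+\tfrac12Q_s(\cdot\mid\text{odd}).
$$
This is a mixture of those two-point laws, with weights $Q_s(\sigma\mid\text{even})Q_s(\sigma'\mid\text{odd})$. Thus $\bigotimes_sP_s$ lies in the closed convex hull of the null, and every level-$\alpha$ test has level $\alpha$ under it.

The likelihood ratio of $Q_s$ to $P_s$ is $2\pi_s$ on even permutations and $2(1-\pi_s)$ on odd ones. By the Neyman–Pearson lemma, the stated test is most powerful for $\bigotimes_sP_s$ against $\bigotimes_sQ_s$. By Theorem 1, it has size $\alpha$ throughout the null. ∎

### S1.4 Proof of Theorem 3

We prove (b) first, since (a) uses its sign information.

**(b)** Put $m=k+1$. The Harish-Chandra–Itzykson–Zuber formula (Harish-Chandra, 1957; Itzykson and Zuber, 1980) states that
$$
\det(e^{\gamma_ju_i})=\frac{\Delta(\gamma)\Delta(u)}{1!\cdots(m-1)!}\int\exp\Big(\sum_{j,i}\gamma_j|Q_{ji}|^2u_i\Big)\,dQ, \tag{S3}
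$$
where $dQ$ is Haar probability measure on the $m\times m$ unitary group.

Let $\Psi(v)=\operatorname{per}(e^{\gamma_jv_i})/m!$. This function is convex and symmetric in $v$. Permuting the rows of $Q$ preserves Haar measure, so the integral in (S3) equals $\int\Psi(Bu)\,dQ$, where $B=(|Q_{ji}|^2)$.

The matrix $B$ is doubly stochastic. By Birkhoff's theorem, $Bu$ is a convex combination of permutations of $u$. Hence $\Psi(Bu)\le\Psi(u)$, and (b) follows from (S3).

**(a)** *Step 1: Reduction.* If all slopes or all confounder values coincide, then $\beta=0$. Otherwise, permuting and rescaling rows and columns reduces $\mathbf E$ to
$$
\begin{pmatrix}1&1&1\\1&e^{gst}&e^{gs}\\1&e^{gt}&e^{g}\end{pmatrix},
\qquad s,t\in[0,1],\quad 0<g\le\log\Gamma.
$$
Here $g$ is the range of the slopes times the range of the $U_i$. The total weights of the even and odd permutations are
$$
w_+=e^{g(1+st)}+e^{gs}+e^{gt},\qquad w_-=e^g+e^{g(s+t)}+e^{gst}.
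$$
By (S3), $w_+\ge w_-$.

Put $y=e^{g/4}$ and $c=(y^4+2y)/(2y^3+1)$. We have
$$
\frac{dc}{dy}=\frac{2(y^3-1)^2}{(2y^3+1)^2}\ge0,
$$
so $1\le c\le\Gamma^*$. It suffices to show that $cw_--w_+\ge0$.

*Step 2: The case $s=t$ suffices.* Rearranging gives
$$
cw_--w_+=ce^g-1+(c-1)e^{g(s+t)}+(e^{gs}-1)(e^{gt}-1)-(e^g-c)e^{gst}.
$$
We have $s+t\ge2\sqrt{st}$. The Cauchy–Schwarz inequality, applied to the exponential series, also gives
$$
(e^{gs}-1)(e^{gt}-1)\ge(e^{g\sqrt{st}}-1)^2.
$$
Replacing both $s$ and $t$ by $\sqrt{st}$ therefore cannot increase $cw_--w_+$.

*Step 3: The diagonal.* Let $s=t$ and $v=(s-\tfrac12)^2\in[0,\tfrac14]$. After division by $e^{gs+gv}$, the required inequality becomes
$$
e^{-gv}\Phi(v)\ge\frac{y^4-c}{y},\qquad \Phi(v)=2cy^2\cosh(g\sqrt v)-2. \tag{S4}
$$
At $v=0$ this is an equality, by the definition of $c$. At $v=1/4$ it holds because $s=t=1$ gives $w_+=w_-$, and $c\ge1$.

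The function $\Phi$ is entire of order $1/2$, and $\Phi(0)>0$. Its zeros solve $\cosh(g\sqrt v)=1/(cy^2)\in(0,1)$, so they are all real and negative. Hadamard's factorization gives
$$
\Phi(v)=\Phi(0)\prod_n(1+v/v_n),\qquad v_n>0.
$$
Thus $e^{-gv}\Phi(v)$ is log-concave on $[0,1/4]$, and its minimum there occurs at an endpoint. This proves (S4).

Equality $w_+/w_-=\Gamma^*$ holds at $g=\log\Gamma$ and $s=t=1/2$.

**(c)** Let $f$ be the function, and $\bar f$ its mean under uniform assignment. Give one member $i$ the confounder value 1 and one label $j$ the slope $g$. Set all other values and slopes to zero.

At $g=0$, the derivative of $Ef$ is the covariance of $f$ and $I\{\sigma(i)=j\}$ under uniform assignment. By hypothesis, this vanishes for all $i$ and $j$. The nine events $\{\sigma(i)=j\}$ are exactly the nine pairs consisting of an even $\sigma$ and an odd $\sigma'$. Hence $f(\sigma)+f(\sigma')=2\bar f$ for every such pair, and $f$ is constant on each parity class.

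**(d)** The three even weights and the three odd weights have the same product, namely the product of all entries of $\mathbf E$. After rescaling, write them as $e^{a_i}$ and $e^{b_j}$ with $\sum_i a_i=\sum_j b_j=0$.

Each $e^{a_i-b_j}$ is one of the bounded odds ratios, so $|a_i-b_j|\le\log\Gamma$. Averaging over $j$ gives $|a_i|\le\log\Gamma$. The vertices of the resulting polytope for $(a_1,a_2,a_3)$ are the permutations of $(\log\Gamma,0,-\log\Gamma)$. By convexity,
$$
\sum_ie^{a_i}\le\Gamma+1+\Gamma^{-1},\qquad \sum_je^{b_j}\ge3.
$$
The same argument applies with the parities exchanged. A matrix with rows proportional to $(1,1,1)$, $(1,\Gamma,\Gamma)$ and $(1,1,\Gamma)$ satisfies the constraints and attains the bound. ∎

### S1.5 Proofs of Proposition 2 and Corollary 1

For Proposition 2, if two responses coincide then $D=0$. Otherwise, fix an ordering $o_0,\dots,o_k$ and define $\pi$ by $O_i=o_{\pi(i)}$. Densities may be taken with respect to the sum of the $k+1$ conditional response laws.

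Given the $U_i$ and the unordered responses, the joint law of $(\sigma,\pi)$ is proportional to
$$
\prod_i\mathbf E_{\sigma(i),i}\ \prod_i\mathbf F_{\pi(i),i}.
$$
The two permutations are therefore independent. The probability of resolution depends only on the unordered responses, so this remains true given $\mathcal G$, independently across sets. Finally, $D=d'\operatorname{sgn}\sigma\operatorname{sgn}\pi$, with $d'$ determined by $\mathcal G$. Taking expectations proves the proposition. ∎

For Corollary 1, let $D^0$ be the score of a triple computed from $Y=I(T^*(0)\le t)$. Theorems 1 and 3(a) give $|ED^0|\le\varepsilon(\Gamma)E|D^0|$. The rows are independent, so
$$
ED^0=\det(1,p_j,r_j)_{j=0,1,2}=(p_1-p_0)(r_2-r_h).
$$
Also $|D^0|\le\sum_jY_j|W_l-W_m|$, and the right side has mean $\sum_j\omega_jr_j$. ∎

### S1.6 Proof of Theorem 4

**(a)** Apply the proof of Theorem 1 with groups in place of members. Suppose group $i$ has confounder values $U_{i1},\dots,U_{i,J-1}$, with sum $V_i\in[0,J-1]$. Its weight for label $\ell_j$ is
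$$
\prod_m e_j(U_{im})=\frac{e^{(J-1)\alpha_j}\,e^{\gamma_jV_i}}{\prod_m c(U_{im},x)}.
$$
Up to row and column factors, the weight matrix is $(e^{\gamma_jV_i})$. Theorem 3(b), with $k=J$, bounds its $|\beta|$ by $\varepsilon_J$.

**(b)** Let $D^0$ be the score computed from placebo outcomes. By the argument in (a), $|ED^0|\le\varepsilon_J$.

The rows are independent, so $ED$ and $ED^0$ are the determinants of the corresponding mean matrices. Those matrices differ only in their last diagonal entry, by $\tau$. The cofactor of that entry is
$$
\det\left\{\binom{J-1}{b}p_j^{\,b}(1-p_j)^{J-1-b}\right\}_{j,b=0}^{J-1}
=\Delta(p_0,\dots,p_{J-1})\prod_{b=0}^{J-1}\binom{J-1}{b}.
$$
This identity holds because the change from Bernstein polynomials to monomials is triangular. Consequently,
$$
|ED|\ge|\tau|(\delta\log\Gamma)^{J(J-1)/2}-\varepsilon_J>\varepsilon_J.
$$
The law of large numbers and (S1) complete the proof.

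**(c)** Put $\gamma_j=(j/J)\log\Gamma$ for $j=0,\dots,J$. Give the labels equal probabilities, and let $U$ given $\ell_j$ have density proportional to $e^{\gamma_ju}$ on $[0,1]$. Assumption 3 then holds. For slopes in $[0,1]$, these densities exceed $1/2$, so their variances are at least $1/24$.

Let $P(W=1\mid U=u)=u/2$. The derivative of the prevalence with respect to the slope is $\operatorname{var}(U)/2\ge1/48$. This gives the spacing condition.

Let $b(u)=u^J(1-u)^J$, and define
$$
h(u)=a_J\prod_{j=0}^{J-1}\Big(-\frac{d}{du}-\gamma_j\Big)b(u).
$$
Choose $a_J>0$, depending only on $J$, so that $|h|\le1$ for all $\Gamma\le e$. The function $b$ and its first $J-1$ derivatives vanish at both endpoints. Integration by parts therefore gives
$$
\int_0^1h(u)e^{\gamma u}\,du=a_J\prod_{j=0}^{J-1}(\gamma-\gamma_j)\int_0^1b(u)e^{\gamma u}\,du. \tag{S5}
$$

For $\eta\in\{0,1\}$, define a law $K_\eta$ of $(W,Y)$ given $U=u$ by the margin of $W$ above and
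$$
P(W=1,Y=1\mid u)=\frac u4,\qquad
P(W=0,Y=1\mid u)=\frac{1-u/2}{2}+\frac{\eta h(u)}4.
$$
These are valid probabilities because $(1-u/2)/2\ge1/4$. Let infection occur at time $t$ if $Y=1$ and at time $2t$ otherwise. End follow-up at $t$.

In the null model, both potential outcomes follow $K_1$. In the alternative, the placebo outcome follows $K_0$ and the treated outcome follows $K_1$. Both models satisfy Assumption 1.

The observed laws agree in the treated label by construction. They agree in each external label because (S5) vanishes at $\gamma_0,\dots,\gamma_{J-1}$. Under the alternative, (S5) gives
$$
|\tau|=\frac{a_J}{4}\,\frac{J!}{J^J}(\log\Gamma)^J\,E\{b(U)\mid\ell_J\}
\ \ge\ \Big(\frac{a_J\,J!}{8J^J}\int_0^1b(u)\,du\Big)(\log\Gamma)^J.\qquad∎
$$

### S1.7 Proof of Theorem 5

We show that placebo risk is a bounded analytic function of STI prevalence. Two models then give analytic functions that agree at $J$ points.

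*Step 1: Analytic extension.* Fix one model, and put
$$
m(u)=P(W=1\mid u,x),\qquad f(u)=P(T^*(0)\le t\mid u,x).
$$
Replacing $U$ by $1-U$ if necessary, take $m$ nondecreasing. Let $\mu(du)=P(du\mid x)/c(u,x)$, a finite measure on $[0,1]$. Define
$$
M(z)=\int e^{zu}\,d\mu,\qquad
p(z)=\frac{\int m(u)e^{zu}\,d\mu}{M(z)},\qquad
r(z)=\frac{\int f(u)e^{zu}\,d\mu}{M(z)}.
$$
By Assumptions 1 and 3, $p_j=p(\gamma_j)$ and $r_j=r(\gamma_j)$.

As $u$ ranges over $[0,1]$, the numbers $e^{zu}$ lie in a sector of angle $|\operatorname{Im}z|$. Hence $M$ has no zero in $|\operatorname{Im}z|<\pi$.

Let $\Sigma=\{z:|\operatorname{Im}z|<\pi/2\}$. For $z\in\Sigma$, the numbers $A_1=\int fe^{zu}d\mu$ and $A_2=\int(1-f)e^{zu}d\mu$ lie in a common sector of angle less than $\pi/2$. Thus $|A_1-A_2|\le|A_1+A_2|$, that is,
$$
|r(z)-\tfrac12|\le\tfrac12\qquad(z\in\Sigma). \tag{S6}
$$

*Step 2: The function $p$ is injective on $\Sigma$.* For $z=\xi+iy$ with $0<y<\pi$,
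$$
|M(z)|^2\operatorname{Im}p(z)=\iint_{u<v}\{m(v)-m(u)\}e^{\xi(u+v)}\sin\{y(v-u)\}\,d\mu(u)\,d\mu(v)>0.
$$
The inequality is strict because distinct prevalences force $m$ to be nonconstant under $\mu$.

Therefore $G(\zeta)=p(\log\zeta)$ is analytic off $(-\infty,0]$, is real on $(0,\infty)$, and maps the upper half-plane into itself. The Nevanlinna representation of such functions (Donoghue, 1974, Chapter II) gives
$$
\frac{G(\zeta)-G(\omega)}{\zeta-\omega}=b+\int_{[0,\infty)}\frac{\rho(ds)}{(s+\zeta)(s+\omega)},
$$
for a constant $b\ge0$ and a nonnegative measure $\rho$. Since $G$ is bounded on $(0,\infty)$, we have $b=0$. Since $G$ is not constant, $\rho\ne0$. In particular, $p$ is strictly increasing on $\mathbb R$.

Take $\zeta$ and $\omega$ with positive real parts. If their imaginary parts have the same strict sign, the integrand has an imaginary part of constant nonzero sign. Otherwise, it has positive real part. In either case the integral is nonzero. Thus $G$ is injective on the right half-plane, a classical fact for Stieltjes transforms (Thale, 1956). It follows that $p$ is injective on $\Sigma$.

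The domain $\Omega=p(\Sigma)$ is therefore conformally equivalent to a disc. The function $\varphi=r\circ p^{-1}$ is analytic on $\Omega$, satisfies $|\varphi-\tfrac12|\le\tfrac12$ by (S6), and has $\varphi(p_j)=r_j$ for $j=0,\dots,J$.

*Step 3: Comparing the two models.* Construct $\tilde\Omega$ and $\tilde\varphi$ from the second model. Let $I$ be the smallest interval containing $p_0,\dots,p_J$. It lies in both domains. Let $\Omega_0$ be the component of $\Omega\cap\tilde\Omega$ containing $I$. As a component of the intersection of two simply connected plane domains, $\Omega_0$ is simply connected.

Write $\lambda_{\mathcal D}$ for the hyperbolic density, with curvature $-1$, of a simply connected proper domain $\mathcal D$. The Schwarz and Koebe inequalities (Beardon and Minda, 2007) give
$$
\frac1{2\operatorname{dist}(w,\partial\mathcal D)}\le\lambda_{\mathcal D}(w)\le\frac2{\operatorname{dist}(w,\partial\mathcal D)}.
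$$
For $w\in I$, the distance to $\partial\Omega_0$ is at least the smaller of the distances to $\partial\Omega$ and $\partial\tilde\Omega$. Hence
$$
\lambda_{\Omega_0}\le4(\lambda_\Omega+\lambda_{\tilde\Omega})\quad\text{on } I.
$$

The density of $\Sigma$ equals one on the real axis, and $I$ is the image under $p$ of $[\min_j\gamma_j,\max_j\gamma_j]$. By conformal invariance, $I$ has hyperbolic length at most $\log\Gamma$ in $\Omega$, and likewise in $\tilde\Omega$. Its length in $\Omega_0$ is therefore at most $8\log\Gamma$.

Map $\Omega_0$ conformally onto the unit disc, sending $p_J$ to zero. A point at hyperbolic distance $d$ from zero has modulus $\tanh(d/2)$. The points $p_0,\dots,p_{J-1}$ thus go to distinct points $z_j$ with $|z_j|\le\tanh(4\log\Gamma)$.

In these coordinates, $\varphi-\tilde\varphi$ is bounded by one and vanishes at every $z_j$. Divide it by the Blaschke product with these zeros and apply the maximum principle. Evaluating at zero gives
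$$
|r_J-\tilde r_J|\le\prod_{j=0}^{J-1}|z_j|\le\{\tanh(4\log\Gamma)\}^J=\left(\frac{\Gamma^8-1}{\Gamma^8+1}\right)^J.
$$
The second inequality in (3) follows from $\tanh v\le v$. ∎
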